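# Polynomial Preconditioning Gives a Linear Speedup on Every Connected Spectral Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian, Li and Liu precondition GMRES for PageRank by a multi-step inner-outer iteration, which is a polynomial in the iteration matrix. A preconditioned step with $d$ matrix-vector products can multiply the asymptotic convergence rate of a spectral set by at most $d$. We prove that on every connected compact set with a finite positive rate, an explicit polynomial multiplies the rate by at least $d/40$. For finite unions of disjoint continua the same holds with a constant that must depend on the set. The proof rests on a comparison theorem for an inner solver given by a tapered Faber series. For every matrix that has the given continuum as a $C$-spectral set, and every right-hand side, GMRES with this solver follows the convergence curve obtained with exact inner solves, up to a factor $1+\eta$ in the number of steps and $1+C\eta$ in the residual. The required inner degree depends only on the set, the inner shift and $\eta$. All results are in exact arithmetic.

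*2020 Mathematics Subject Classification.* Primary 65F08; Secondary 65F10, 30E10.

*Keywords.* PageRank, Inner-outer iteration, Polynomial preconditioning, GMRES, Faber polynomials.

## 1. Introduction

Let $P\in\mathbb R^{n\times n}$ be column stochastic, $v$ a probability vector and $0<\alpha<1$. The PageRank vector solves $(I-\alpha P)x=(1-\alpha)v$. Given a splitting $I-\alpha P=M-N$, put $R=NM^{-1}$ and $y=Mx$. The problem then takes the form
$$(z_0I-R)y=b \tag{1.1}$$
with $z_0=1$. We allow any complex $z_0$ and any square matrix $R$.

The inner-outer iteration of Gleich et al. [2] replaces this system by a sequence of systems with a smaller damping factor. It was extended to general splittings in [3]. Tian, Li and Liu [1] combined it with several splitting steps to obtain the GMMS iteration, and used a truncated version as a preconditioner for GMRES. They selected its parameters from bounds on eigenvalue clustering and from experiments, and left the optimal choice open.

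Their preconditioner is a polynomial in $R$, so it cannot improve on full GMRES per matrix-vector product. What it can save is GMRES steps, and with them storage and inner products. This leads to a basic question. *Can $d$ products per step always reduce the number of steps by a factor proportional to $d$?*

For some spectra the answer is classical. Chebyshev polynomials do it for an interval [4], powers do it for a disc, and inverse polynomial images behave similarly [6]. Freund [5] studied two intervals. For general complex spectra, effective polynomials are obtained by least squares or from a preliminary GMRES run [7,8], but we know of no guarantee of this kind for them. Faber polynomials attain the optimal rate as their degree tends to infinity [9], and they have finite-degree bounds in terms of the boundary rotation of the set, as used recently in [10]. These bounds become useful once the polynomial is a good solver on its own. A preconditioner usually works in the opposite regime, where $d$ is fixed and $z_0$ is arbitrarily close to the spectrum.

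We answer the question for all connected sets. Let $K$ be a compact connected set with more than one point, and let $z_0$ lie in the unbounded component of its complement. The asymptotic convergence rate for $K$ is the value $g_K(z_0)$ of the Green function. Theorem 4.1 states that
$$\frac d{40}\,g_K(z_0)\ \le\ \sup_{1\le\deg p\le d} g_{p(K)}(p(z_0))\ \le\ d\,g_K(z_0).$$
No smoothness, convexity or definiteness is assumed. The lower bound holds even when no polynomial of degree $d$ can cluster the spectrum (Example 1).

In the difficult regime the polynomial is an inner-outer preconditioner, in which a tapered Faber series replaces the Neumann series of [1]. Theorem 3.7 compares it, step by step, with the same preconditioner applied exactly, for any matrix having a connected $C$-spectral set. Earlier analyses of inexactness allow much more general errors and have conclusions of a different type. They tie the early inner accuracy to the final tolerance [11], bound the change in the residual additively [12], or establish upper bounds of linear type [13,14]. Our comparison is multiplicative and two-sided, so it also preserves plateaus and superlinear phases.

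Several ingredients have classical origins. Weighted Faber sums for the Cauchy kernel go back to Dzyadyk [15], and summation methods that preserve univalence in the disc appear in [16]. The maps in Section 3 are superpositions of Schiffer's interior variations [17], and Lemma 3.5(b) is a form of approximation with varying weights [18]. Here these tools are combined to transplant arbitrary residual polynomials, with constants independent of the geometry.

Section 2 reviews the preconditioners of [1] and the facts that we quote. Section 3 constructs and analyzes the tapered preconditioner. Section 4 proves the speedup theorems. Section 5 treats the parameters for PageRank, Section 6 gives three examples, and Section 7 concludes.

## 2. The inner-outer and GMMS preconditioners

Let $\Pi_k$ be the set of polynomials of degree at most $k$, and let $\|f\|_E=\max_E|f|$. Fix a vector norm. For $\varphi$ analytic near $z_0$ and near the spectrum of $R$, define
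$$\operatorname{res}_k(\varphi)=\min\{\|q(\varphi(R))b\|:\ q\in\Pi_k,\ q(\varphi(z_0))=1\}.$$
In the Euclidean norm, this is the $k$th GMRES residual norm for the matrix $\varphi(z_0)I-\varphi(R)$ with initial residual $b$. We use two choices of $\varphi$.

**Polynomial preconditioning.** For $p\in\Pi_d$, let $\pi(z)=(p(z_0)-p(z))/(z_0-z)$. Right preconditioning of (1.1) by $\pi(R)$ gives the matrix $p(z_0)I-p(R)$, at a cost of $d$ products per step. Every polynomial preconditioner has this form.

**Exact inner-outer preconditioning.** For an inner shift $\zeta\ne z_0$, let
$$\mu(z)=\frac1{\zeta-z}.$$
Since $(z_0I-R)(\zeta I-R)^{-1}=(\zeta-z_0)(\mu(z_0)I-\mu(R))$, exact inner solves give the residual norms $\operatorname{res}_k(\mu)$.

In [1] one has $z_0=1$ and $\zeta=1/\psi$ with $0<\psi<1$. With $m$ splitting steps and $s+1$ Neumann terms, the preconditioned matrix of [1, Section 5] is similar to $p_{\rm GMMS}(R)$, where
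$$p_{\rm GMMS}(z)=(1-z)\Big(\sum_{i=0}^s(\psi z)^i\Big)\Big(1+(1-\psi)\sum_{i=1}^m z^i\Big). \tag{2.1}$$

For a compact set $E$ of positive capacity, $g_E$ denotes the Green function of the unbounded complementary component, with pole at $\infty$ and extended by zero elsewhere. Put
$$\sigma_E=1-e^{-g_E},\qquad \kappa_k(E,z)=\min\{\|q\|_E:\ q\in\Pi_k,\ q(z)=1\}.$$

**Lemma 2.1 [19,20].** We have $\kappa_k(E,z)\ge e^{-kg_E(z)}$ and $\kappa_k(E,z)^{1/k}\to e^{-g_E(z)}$. Also
$$g_E(z)\le\log\frac{\max_{w\in E}|z-w|}{\operatorname{cap}E}.$$
If $E$ is connected, then $\operatorname{cap}E\ge\frac14\operatorname{diam}E$.

Thus $g_E(z_0)$ is the asymptotic rate per step. It is invariant under affine maps, and it does not increase when $E$ is enlarged. Applying the lemma to compositions $q\circ p$ gives
$$g_{p(E)}(p(z_0))\le d\,g_E(z_0)\qquad(1\le\deg p\le d). \tag{2.2}$$

By a *continuum* we mean a compact connected subset of $\mathbb C$ with more than one point and with connected complement. The last condition loses no generality, since filling holes changes neither the norms of polynomials nor the rates above. A continuum $K$ is a *$C$-spectral set* for $R$ if, in the induced matrix norm,
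$$\|f(R)\|\le C\|f\|_K\quad\text{for all polynomials } f. \tag{2.3}$$
Then $K$ contains the spectrum of $R$. By Runge's theorem, (2.3) extends to rational functions without poles in $K$. In the Euclidean norm, a continuum containing the numerical range is $(1+\sqrt2)$-spectral [21]. For normal $R$, a continuum containing the eigenvalues is $1$-spectral.

We write $\mathbb D$ for the open unit disc.

**Lemma 2.2 (Koebe distortion theorem [17]).** Let $f$ be holomorphic and injective in $\mathbb D$, let $0<r<1$ and $u\in\mathbb D$, and put $\tau=|u-r|/|1-ru|$. Then
$$\Big|\frac{f'(u)}{f'(r)}\Big|\le\frac{1+\tau}{(1-\tau)^3}\,\frac{(1-r^2)^2}{|1-ru|^2}.$$

**Lemma 2.3 (Mori's theorem [22]).** A $Q$-quasiconformal map $f$ of $\mathbb D$ onto itself with $f(0)=0$ extends to a homeomorphism of $\overline{\mathbb D}$, and $|f(u)-f(u')|\le16|u-u'|^{1/Q}$.

## 3. The tapered inner-outer preconditioner

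### 3.1. Construction

Let $K$ be a continuum, let $\zeta\in\mathbb C\setminus K$, and put $r=e^{-g_K(\zeta)}$. Let $\chi$ map $\mathbb D$ conformally onto $\widehat{\mathbb C}\setminus K$ with $\chi(0)=\infty$ and $\chi(r)=\zeta$. The Faber polynomials $F_j$, of exact degree $j$, are generated by
$$\Phi(u,z):=-\frac{\chi'(u)}{\chi(u)-z}-\frac1u=\sum_{j\ge1}F_j(z)u^{j-1}\qquad(z\in K,\ u\in\mathbb D).$$

**The tapered inner-outer (TIO) polynomial of degree $d$:**
$$p(z)=\sum_{j=1}^d\theta_{d-j}\,r^{j-1}F_j(z),\qquad \theta_i=(1-r^2)^9\sum_{l=0}^i\binom{l+8}{8}r^{2l}. \tag{3.1}$$

The weights $\theta_i$ lie in $(0,1)$ and increase to $1$. The infinite series without weights is an affine function of $\mu$.

To measure how far $p$ is from such a function, let $F$ be a continuum and $\nu$ a finite complex measure with compact support in $\mathbb C\setminus F$. Define
$$h_\nu(w)=w+\int\frac{d\nu(\xi)}{\xi-w}\quad(w\in F),\qquad [\nu]_F=\int\frac{d|\nu|(\xi)}{\operatorname{dist}(\xi,F)^2\,\sigma_F(\xi)^2}.$$

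**Lemma 3.1.** Let $T=d\,g_K(\zeta)\ge12$ and $F=\mu(K)$. There are constants $c_0$ and $c_1\ne0$, and a measure $\nu$ as above, such that
$$p=c_0+c_1\,h_\nu\circ\mu\ \text{ on }K,\qquad [\nu]_F\le4T^5e^{-T}.$$

*Proof.* The set $F$ is a continuum, because $\mu$ is a Möbius map with its pole outside $K$. Let
$$W(u)=\Big(\frac{1-r^2}{1-ru}\Big)^9,\qquad t=e^{-5/d}\in(r,1).$$
By (3.1), $p(z)$ is the value at $u=r$ of the Taylor polynomial of degree $d-1$ of $W(u)\Phi(u,z)$. Since $W(r)=1$, Cauchy's remainder formula gives
$$p(z)=\Phi(r,z)-\frac1{2\pi i}\oint_{|u|=t}W(u)\Phi(u,z)\Big(\frac ru\Big)^d\frac{du}{u-r}\qquad(z\in K).$$
Put $w=\mu(z)$ and $\xi=\xi(u)=\mu(\chi(u))$. Then
$$\frac1{\chi(u)-z}=\frac{\xi^2}{\xi-w}-\xi,\qquad \frac{\xi}{\xi-w}=\frac{\zeta-z}{\chi(u)-z}. \tag{3.2}$$
Collect the terms independent of $z$ into $c_0$. The first identity gives the representation, with $c_1=-\chi'(r)$ and with $\nu$ the image under $u\mapsto\xi(u)$ of the measure
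$$-\frac1{2\pi i}\,W(u)\Big(\frac ru\Big)^d\,\frac{\chi'(u)}{\chi'(r)}\,\xi(u)^2\,\frac{du}{u-r}\qquad(|u|=t).$$

Let $\tau=|u-r|/|1-ru|$, so that $1-\tau^2=(1-t^2)(1-r^2)/|1-ru|^2$. For each $z\in K$, the function $f_z=1/(\chi-z)$ is holomorphic and injective in $\mathbb D$. The second identity in (3.2) and Lemma 2.2 give
$$\Big|\frac{\chi'(u)}{\chi'(r)}\Big|\frac{|\xi|^2}{\operatorname{dist}(\xi,F)^2}=\max_{z\in K}\Big|\frac{f_z'(u)}{f_z'(r)}\Big|\le\frac{16\,|1-ru|^4}{(1-t^2)^3(1-r^2)}.$$
The map $\mu\circ\chi$ takes $\mathbb D$ conformally onto $\widehat{\mathbb C}\setminus F$ and sends $r$ to $\infty$. Hence $\sigma_F(\xi)=1-\tau\ge(1-\tau^2)/2$. Since $(r/t)^d=e^{5-T}$, we obtain
$$[\nu]_F\le64\,e^{5-T}\Big(\frac{1-r^2}{1-t^2}\Big)^5\cdot\frac{1-r^2}{2\pi}\oint_{|u|=t}\frac{|du|}{|1-ru|\,|u-r|}.$$
By the Cauchy–Schwarz inequality, the last factor is at most
$$\frac{1-r^2}{\sqrt{(1-r^2t^2)(1-r^2/t^2)}}\le\Big(\frac{1-r^2}{1-r^2/t^2}\Big)^{1/2}.$$
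Concavity gives $(1-e^{-a})/(1-e^{-a'})\le a/a'$ for $a\ge a'>0$. Therefore
$$[\nu]_F\le64\,e^{5-T}(T/5)^5\sqrt{T/(T-5)}\le4T^5e^{-T}.\qquad\square$$

We next extend $h_\nu$ to the plane by spreading each mass over a disc. Let $B_\xi$ be the disc with centre $\xi$ and radius $\varrho_\xi=\frac14\operatorname{dist}(\xi,F)$. With $dA$ denoting area measure, put
$$\beta(y)=\int\varrho_\xi^{-2}\,\mathbf 1_{B_\xi}(y)\,d\nu(\xi),\qquad h(w)=w+\frac1\pi\int\frac{\beta(y)\,dA(y)}{y-w}\quad(w\in\mathbb C). \tag{3.3}$$
The function $\beta$ is bounded and has compact support disjoint from $F$.

**Lemma 3.2.** We have $h=h_\nu$ on $F$, and $\bar\partial h=-\beta$. The function $h(w)-w$ tends to $0$ at infinity and has Lipschitz constant at most $16[\nu]_F$.

*Proof.* The mean of $1/(y-w)$ over $y\in B_\xi$ equals $1/(\xi-w)$ for $w\notin B_\xi$, and equals $\overline{(\xi-w)}/\varrho_\xi^2$ for $w\in B_\xi$. As a function of $w$, it has Lipschitz constant $\varrho_\xi^{-2}$ and $\bar\partial$-derivative $-\varrho_\xi^{-2}\mathbf 1_{B_\xi}$. Integrate against $\nu$ and use $\sigma_F\le1$. $\square$

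**Lemma 3.3.** Let $K$ be any continuum, let $\zeta\notin K$, and suppose that $T=(k-1)g_K(\zeta)\ge22$. Then
$$\kappa_k(K,\zeta)\le64\,T^5e^{-T}\le\min\{1/10,\ e^{-T/10}\}.$$

*Proof.* Apply Lemma 3.1 with $d=k-1$. On $K$, the function $h\circ\mu-h(0)$ agrees with some $\hat p\in\Pi_{k-1}$. Lemma 3.2 gives $|\hat p-\mu|\le16[\nu]_F|\mu|$ on $K$. So $q(z)=1-(\zeta-z)\hat p(z)$ satisfies $q(\zeta)=1$ and $\|q\|_K\le64T^5e^{-T}$. This bound is below $0.093$ at $T=22$, and $T^5e^{-0.9T}$ decreases for $T\ge22$. $\square$

### 3.2. Transplanting residual polynomials

**Definition 3.4.** For a continuum $F$ and a function $f$ on $F$, let
$$\|f\|_{\mathcal A(F)}=\inf\sum_i(1+\deg f_i)\,\|f_i\|_F.$$
The infimum is over all representations $f=\sum_if_i$ on $F$ by countably many polynomials. Let $\mathcal A(F)$ be the set of functions for which it is finite.

This norm dominates $\|\cdot\|_F$ and is countably subadditive. It is submultiplicative because $1+\deg(fg)\le(1+\deg f)(1+\deg g)$. Hence $\mathcal A(F)$ is a unital Banach algebra.

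**Lemma 3.5.** (a) For $y\notin F$,
$$\|(y-\cdot)^{-1}\|_{\mathcal A(F)}\le\frac{33}{\operatorname{dist}(y,F)\,\sigma_F(y)}.$$

(b) If $\|f\|_{\mathcal A(F)}<A$ and $0<\delta\le1/8$, there is a polynomial $Q$ with
$$\deg Q\le3A/\delta^2,\qquad \|Qe^{-f}-1\|_F\le e^{2\delta}-1.$$

*Proof.* (a) Let $k=\lceil22/g_F(y)\rceil+1$. Since $\sigma_F\le\min\{1,g_F\}$, we have $k\le24/\sigma_F(y)$. Lemma 3.3 provides $q\in\Pi_k$ with $q(y)=1$ and $\|q\|_F\le1/10$. On $F$,
$$\frac1{y-w}=\sum_{i\ge0}q(w)^i\,\frac{1-q(w)}{y-w}.$$
The $i$th term is a polynomial of degree less than $(i+1)k$. Its supremum norm is at most $1.1\cdot10^{-i}/\operatorname{dist}(y,F)$. The claim follows from $\sum_i(i+1)10^{-i}=1/0.81$ and $1.1\cdot24/0.81<33$.

(b) Choose a representation of $f$ with weighted sum at most $A$. For $j\ge0$, let $G_j$ be the sum of the terms with $2^j\le1+\deg f_i<2^{j+1}$, and let $a_j=\|G_j\|_F$. Then $G_j$ is a polynomial of degree less than $2^{j+1}$, and $\sum_j2^ja_j\le A$. Let $J$ be the largest integer with $2^J\le A/\delta$, so that $\sum_{j>J}a_j\le\delta$. If $J<0$, take $Q=1$.

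Otherwise, let $E_l$ be the Taylor polynomial of degree $l$ of the exponential. For $|w|\le a$,
$$|e^{-w}E_l(w)-1|=\Big|\int_0^w e^{-u}\frac{u^l}{l!}\,du\Big|\le\frac{e^aa^{l+1}}{(l+1)!}\le e^{3a}2^{-l-1}\le2^{5a-l-1}.$$
Put $L=\log_2(1/\delta)$ and
$$l_j=\lfloor5a_j+L+J-j+1\rfloor,\qquad Q=\prod_{j=0}^JE_{l_j}(G_j).$$
The $j$th factor approximates $e^{G_j}$ with relative error at most $\delta\,2^{j-J-1}$. These errors sum to at most $\delta$. Together with the omitted blocks, this gives $\|Qe^{-f}-1\|_F\le e^{2\delta}-1$. Finally,
$$\deg Q\le\sum_{j=0}^J2^{j+1}l_j\le10A+2^{J+1}(2L+4)\le10A+\frac{(4L+8)A}{\delta}\le\frac{3A}{\delta^2}.\qquad\square$$

The next lemma is the main step. Moving the $k$ roots of a polynomial by $h$ changes its values by a factor that can be exponentially large in $k$. We cancel this factor using at most $\eta k$ additional degrees.

**Lemma 3.6.** Let $0<\eta\le1$ and $[\nu]_F\le10^{-8}\eta^3$. For every $q\in\Pi_k$ there are polynomials $q_1,q_2$ of degree at most $(1+\eta)k$, and functions $e_1,e_2$ on $F$ with $|e_i|\le0.3\eta$, such that
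$$q_1\circ h=(1+e_1)\,q,\qquad q_2=(1+e_2)\,(q\circ h)\qquad\text{on }F.$$

*Proof.* We may assume that $q$ is not constant. Let $\varepsilon=[\nu]_F$ and $\vartheta=16\varepsilon<10^{-6}$. By Lemma 3.2, $h$ is an orientation-preserving homeomorphism of $\mathbb C$ that changes distances by factors in $[1-\vartheta,1+\vartheta]$. In particular, $h$ is $2$-quasiconformal and $F'=h(F)$ is a continuum.

*Step 1: divided differences.* Let $J_h$ be the Jacobian of $h$. Almost everywhere,
$$(\bar\partial h^{-1})\circ h=-\bar\partial h/J_h=\beta/J_h.$$
The function $h^{-1}(w')-w'$ is Lipschitz and vanishes at infinity. The Cauchy–Pompeiu formula and a change of variables therefore give
$$h^{-1}(w')=w'-\frac1\pi\int\frac{\beta(y)\,dA(y)}{h(y)-w'}.$$
From this and (3.3), for all $a\in\mathbb C$ and $w\in F$,
$$h(w)-h(a)=(w-a)\big(1+\omega_a(w)\big),\qquad w-a=\big(h(w)-h(a)\big)\big(1+\tilde\omega_a(h(w))\big), \tag{3.4}$$
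where
$$\omega_a(w)=\frac1\pi\int\frac{\beta(y)\,dA(y)}{(y-a)(y-w)},\qquad \tilde\omega_a(w')=-\frac1\pi\int\frac{\beta(y)\,dA(y)}{(h(y)-h(a))(h(y)-w')}.$$

*Step 2: bounds uniform in $a$.* Let $y\in B_\xi$ and $D=\operatorname{dist}(\xi,F)$. Then
$$\operatorname{dist}(y,F)\ge\tfrac34D,\qquad \operatorname{dist}(h(y),F')\ge\tfrac34(1-\vartheta)D.$$
Harnack's inequality gives $g_F(y)\ge\frac35g_F(\xi)$, and concavity then gives $\sigma_F(y)\ge\frac35\sigma_F(\xi)$.

Transfer $h^{-1}$ to $\mathbb D$ using Riemann maps onto the complements of $F'$ and $F$ that send $0$ to $\infty$. Lemma 2.3, with $u'=u/|u|$, yields $\sigma_F(y)\le16\,\sigma_{F'}(h(y))^{1/2}$. Hence
$$\sigma_{F'}(h(y))\ge\frac{9}{25\cdot256}\,\sigma_F(\xi)^2.$$
Moreover, for every $a\in\mathbb C$,
$$\frac1{\pi\varrho_\xi^2}\int_{B_\xi}\frac{dA(y)}{|y-a|}\le\frac2{\varrho_\xi}=\frac8D.$$

Resolvents in a Banach algebra are norm-continuous. So the integrals for $\omega_a$ and $\tilde\omega_a$ converge in $\mathcal A(F)$ and $\mathcal A(F')$, respectively. Lemma 3.5(a) now gives
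$$\|\tilde\omega_a\|_{\mathcal A(F')}\le\frac{8\cdot33}{(1-\vartheta)^2}\cdot\frac43\cdot\frac{25\cdot256}9\,\varepsilon\le2.6\cdot10^5\,\varepsilon,\qquad \|\omega_a\|_{\mathcal A(F)}\le8\cdot33\cdot\frac43\cdot\frac53\,\varepsilon.$$
By the logarithmic series, $\log(1+\omega_a)$ and $\log(1+\tilde\omega_a)$ both have algebra norm less than $0.003\,\eta^3$.

*Step 3: correction.* Write $q(w)=c\prod_j(w-a_j)$, and let $f=\sum_j\log(1+\tilde\omega_{a_j})$. By (3.4),
$$q(w)=c\,e^{f(h(w))}\prod_j\big(h(w)-h(a_j)\big)\qquad(w\in F).$$
Apply Lemma 3.5(b) on $F'$ with $A=0.003\,\eta^3k$ and $\delta=\eta/8$. It gives a polynomial $Q$ with
$$\deg Q\le0.576\,\eta k,\qquad \|Qe^{-f}-1\|_{F'}\le e^{\eta/4}-1\le0.3\eta.$$
Take $q_1(w')=c\,Q(w')\prod_j(w'-h(a_j))$.

For $q_2$, write the roots of $q$ as $h(b_j)$. By (3.4), $q(h(w))=c\,e^{f(w)}\prod_j(w-b_j)$ on $F$, where now $f=\sum_j\log(1+\omega_{b_j})$. Apply Lemma 3.5(b) on $F$ with the same $A$ and $\delta$, and take $q_2(w)=c\,Q(w)\prod_j(w-b_j)$. $\square$

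### 3.3. Convergence

**Theorem 3.7.** Let $K$ be a continuum, $\zeta\notin K$ and $0<\eta\le1$. Let $p$ be the TIO polynomial of degree
$$d\ \ge\ \frac{40+4\log(1/\eta)}{g_K(\zeta)}. \tag{3.5}$$
Then the following hold for every $z_0\in K$.

(a) If $K$ is a $C$-spectral set for $R$, then for every $b$ and every $k\ge0$, with $k'=\lfloor(1+\eta)k\rfloor$,
$$\operatorname{res}_{k'}(p)\le(1+C\eta)\operatorname{res}_k(\mu),\qquad \operatorname{res}_{k'}(\mu)\le(1+C\eta)\operatorname{res}_k(p).$$

(b) For every compact $E\subset K$ of positive capacity,
$$(1+\eta)^{-1}g_{\mu(E)}(\mu(z_0))\le g_{p(E)}(p(z_0))\le(1+\eta)\,g_{\mu(E)}(\mu(z_0)).$$

*Proof.* Let $T=d\,g_K(\zeta)$. Since $(T/40)^5\le e^{(T-40)/8}$, Lemma 3.1 and (3.5) give
$$[\nu]_F\le4\cdot40^5e^{-40}\,e^{-7(T-40)/8}\le10^{-8}\eta^3.$$
Let $q\in\Pi_k$ satisfy $q(\mu(z_0))=1$. Take $q_1$ from Lemma 3.6, make the affine substitution of Lemma 3.1, and divide by $1+e_1(\mu(z_0))$. This produces $\tilde q\in\Pi_{k'}$ with $\tilde q(p(z_0))=1$ and
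$$\tilde q\circ p=(1+\Delta)\,(q\circ\mu)\ \text{ on }K,\qquad |\Delta|\le\frac{0.6\eta}{1-0.3\eta}\le\eta. \tag{3.6}$$
Except at finitely many points of $K$, $\Delta$ equals the rational function $(\tilde q\circ p)/(q\circ\mu)-1$. Since $K$ has no isolated points, this rational function has no pole in $K$ and is bounded there by $\eta$. We may take it to be $\Delta$. Then (2.3) gives
$$\|\tilde q(p(R))b\|=\|(I+\Delta(R))\,q(\mu(R))b\|\le(1+C\eta)\,\|q(\mu(R))b\|.$$
Minimizing over $q$ proves the first inequality in (a).

Relation (3.6) also gives $\kappa_{k'}(p(E),p(z_0))\le2\,\kappa_k(\mu(E),\mu(z_0))$. By Lemma 2.1, letting $k\to\infty$ proves the first inequality in (b). The other two inequalities follow in the same way from $q_2$. $\square$

**Remark 1.** The polynomial $p$ does not depend on $z_0$, $b$, $k$ or the final tolerance. The point $z_0$ may be surrounded by eigenvalues, or may itself be an eigenvalue.

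## 4. Some comparison results

For a compact set $K$ of positive capacity with $g_K(z_0)>0$, define the best speedup of degree $d$ by
$$S_d(K,z_0)=\sup_{1\le\deg p\le d}\frac{g_{p(K)}(p(z_0))}{g_K(z_0)}.$$

**Theorem 4.1.** For every continuum $K$, every $z_0\notin K$ and every $d\ge1$, there is a nonconstant $p\in\Pi_d$ with $g_{p(K)}(p(z_0))\ge\frac d{40}\,g_K(z_0)$. Hence
$$\frac d{40}\le S_d(K,z_0)\le d.$$

*Proof.* The upper bound is (2.2). For $d\le40$, take $p(z)=z$. Now let $d>40$, $\gamma=g_K(z_0)$ and $X=d\gamma$.

*Case 1: $X>23$.* Then $T=(d-1)\gamma\ge40X/41>22$. Lemma 3.3 gives $p\in\Pi_d$ with $p(z_0)=1$ and $\|p\|_K\le e^{-T/10}$. Comparing $p(K)$ with the disc of this radius, we get $g_{p(K)}(1)\ge T/10\ge X/11$.

*Case 2: $X\le23$.* Let $\chi$ map $\mathbb D$ conformally onto $\widehat{\mathbb C}\setminus K$ with $\chi(0)=\infty$ and $\chi(u_0)=z_0$, where $u_0=e^{-\gamma}$. Put
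$$K'=\{z:\ g_K(z)\le\gamma\},\qquad u_1=e^{-\gamma-50/d},\qquad \zeta=\chi(u_1). \tag{4.1}$$
The continuum $K'$ contains $K$ and $z_0$, and $g_{K'}(\zeta)=g_K(\zeta)-\gamma=50/d$. Let $p$ be the TIO polynomial of degree $d$ for $K'$ and $\zeta$. Condition (3.5) holds with $\eta=e^{-5/2}<0.083$.

The conformal map $\mu\circ\chi$ sends $u_1$ to $\infty$. Since $\sinh(a)/a$ increases for $a>0$,
$$g_{\mu(K)}(\mu(z_0))=\log\frac{1-u_0u_1}{u_0-u_1}=\log\frac{\sinh(\gamma+25/d)}{\sinh(25/d)}\ge\log\Big(1+\frac X{25}\Big). \tag{4.2}$$
Apply Theorem 3.7(b) to $K'$ with $E=K$, and use the concavity of the logarithm:
$$g_{p(K)}(p(z_0))\ge\frac{\log(1+X/25)}{1.083}\ge\frac{\log1.92}{1.083\cdot23}\,X>\frac X{40}.\qquad\square$$

The rate is reached without an initial delay that depends on the shape of $K$.

**Corollary 4.2.** Let $K$, $z_0$ and $p$ be as in Theorem 4.1, and let $K$ be a $C$-spectral set for $R$. If $T=(k-1)\,d\,g_K(z_0)/40\ge22$, then
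$$\operatorname{res}_k(p)\le64\,C\,T^5e^{-T}\,\|b\|.$$

*Proof.* Apply Lemma 3.3 at the point $p(z_0)$ to the set $p(K)$ with its holes filled. The bound in that lemma decreases in $T$. Then use (2.3). $\square$

With $\gamma=g_K(z_0)$, a relative residual $\epsilon\le1/2$ is therefore reached in
$$O\Big(1+\frac{\log(C/\epsilon)}{d\gamma}\Big)\ \text{steps},\qquad O\Big(d+\frac{\log(C/\epsilon)}{\gamma}\Big)\ \text{products},$$
with absolute constants. By Lemma 2.1, any residual polynomial bounded by $\epsilon$ on $K$ has degree at least $\log(1/\epsilon)/\gamma$.

**Remark 2.** The order $1/g_K(\zeta)$ in (3.5) cannot be improved. Let $K$ be bounded by an analytic Jordan curve, and let $\chi$ be as in Section 3.1. For each small $\gamma>0$, we have $K=\{g_E\le\gamma\}$ for some continuum $E$. Take $z_0=\chi(1)$. By (2.2) and the computation (4.2), any polynomial of degree $d$ satisfying Theorem 3.7(b) obeys
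$$2d\gamma\ge\log\big(1+2\gamma/g_K(\zeta)\big).$$
Letting $\gamma\to0$ gives $d\ge1/g_K(\zeta)$.

We now consider disconnected sets.

**Theorem 4.3.** (a) If $K$ is a finite union of disjoint continua, there is $c(K)>0$ such that $S_d(K,z_0)\ge c(K)\,d$ for all $d\ge1$ and all $z_0\notin K$.

(b) For every $d\ge1$ and $\epsilon>0$, there is a finite union $K\subset(0,1)$ of disjoint closed intervals with $S_d(K,1)\le1+\epsilon$.

*Proof.* (a) By Koebe's circle domain theorem, $\widehat{\mathbb C}\setminus K$ is conformally equivalent to a domain $\Omega$ bounded by disjoint circles. Let $o\in\Omega$ correspond to $\infty$. Join the circles in a chain by disjoint smooth crosscuts that avoid $o$, and call their union $\Gamma_1$. Let $\Gamma_2$ be a parallel copy that avoids $o$ and whose closure is disjoint from that of $\Gamma_1$. Each $\Omega\setminus\Gamma_i$ is simply connected, so it corresponds to the complement of a continuum $K_i\supset K$.

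Let $g$ and $g_i$ be the Green functions of $\Omega$ and $\Omega\setminus\Gamma_i$ with pole $o$. Every point of $\overline\Omega$ has a neighbourhood that misses one of the sets $\Gamma_i$. For that $i$, the ratio $g_i/g$ has a positive lower bound near the point. This is clear at interior points, including $o$, where the ratio tends to $1$. At a boundary point, both functions extend harmonically by reflection and have nonzero normal derivatives.

By compactness, $\max_ig_{K_i}\ge c\,g_K$ for some $c>0$. Given $z_0$, apply Theorem 4.1 to a set $K_i$ that attains this maximum. Since $p(K)\subset p(K_i)$, we get $S_d(K,z_0)\ge cd/40$.

(b) Choose $a_1,\dots,a_n\in(0,1)$ algebraically independent over $\mathbb Q$, with $\ell=n-2d\ge2$. For small $t>0$, let $K_t=\bigcup_j[a_j-t,a_j+t]$. Lemma 2.1, applied to $\prod_j(z-a_j)$, gives
$$g_{K_t}(1)\ge n^{-1}\log(1/t)-O(1).$$

By affine invariance, it suffices to consider $p\in\Pi_d$ with $p(0)=0$ whose largest coefficient has modulus $1$. These polynomials form a compact set.

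For each such $p$, all the $a_j$ are algebraic over the field generated by the $d$ coefficients of $p$ and the values $p(a_j)$. Hence at least $n-d$ of these values are distinct. After discarding critical points, there is a set $I$ of $\ell$ indices at which $p$ has distinct values and nonzero derivatives. By compactness, there is $c>0$ independent of $p$ such that $I$ can be chosen with
$$|p'(a_i)|\ge c,\qquad |p(a_i)-p(a_j)|\ge c\qquad(i,j\in I,\ i\ne j).$$

For small $t$, uniformly in $p$, the $\ell$ curves $p([a_i-t,a_i+t])$, $i\in I$, have capacity at least $ct/4$ and mutual distances at least $c/2$. The average of their equilibrium measures has logarithmic energy at most $\ell^{-1}\log(1/t)+O(1)$. This energy bounds $-\log\operatorname{cap}p(K_t)$ from above. Since $|p|\le d$ on $[0,1]$, Lemma 2.1 gives
$$g_{p(K_t)}(p(1))\le\ell^{-1}\log(1/t)+O(1)$$
uniformly in $p$. Thus $\limsup_{t\to0}S_d(K_t,1)\le n/(n-2d)$. Choose $n$ large and then $t$ small. $\square$

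## 5. The choices of the parameters for PageRank

### 5.1. The parameter $\psi$

Suppose that the spectrum of $R$ lies in a continuum $K\subset\mathbb D$ that is symmetric about the real axis, and let $z_0=1$. By symmetry, the point $\zeta$ in (4.1) is real and exceeds $1$. So $\psi=1/\zeta$ lies in $(0,1)$, as in [1], and it is determined by
$$g_K(1/\psi)=g_K(1)+\frac{50}{d}. \tag{5.1}$$
For $40<d\le23/g_K(1)$, this choice and the TIO polynomial for $K'$ give a rate within a factor $40$ of the best rate of any polynomial of degree $d$. The competitors include (2.1) for all $\psi$ and all $m+s+1\le d$.

The rule depends on the geometry of $K$. For the disc $|z|\le\alpha$ it gives $\psi=e^{-50/d}$. For $[-\alpha,\alpha]$ it gives $1/\psi=\alpha\cosh(\operatorname{arcosh}(1/\alpha)+50/d)$.

### 5.2. A choice that needs no spectral information

Let $0\le P_1\le P$ entrywise, $M=I-\alpha P_1$ and $N=\alpha(P-P_1)$. This covers the power, Jacobi and Gauss–Seidel splittings. Then $M^{-1}\ge I$ and $R\ge0$. With $e$ the vector of ones,
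$$e^TR=e^T-(1-\alpha)e^TM^{-1}\le\alpha e^T.$$
So $\|R\|_1\le\alpha$. For a polynomial $f=\sum_jf_jz^j$, the Cauchy–Schwarz inequality and Parseval's identity give
$$\|f(R)\|_2\le\sqrt n\sum_j|f_j|\alpha^j\le C\,\|f\|_{\overline{\mathbb D}},\qquad C=\sqrt{n/(1-\alpha^2)}.$$
Theorem 3.7 therefore applies to every graph, with $K=\overline{\mathbb D}$ and $z_0=1$. Here $F_j(z)=z^j$ and $r=\psi$.

**Algorithm 1: The TIO preconditioner for the unit disc**

Input: $M$, $N$, $d$, $\eta$ and a vector $w$. Output: $\pi(R)w$.

1. $\psi\leftarrow\exp(-(40+4\log(1/\eta))/d)$
2. $c_i\leftarrow\sum_{j=i+1}^d\theta_{d-j}\psi^{j-1}$ for $0\le i<d$, with $\theta$ from (3.1) and $r=\psi$
3. $u\leftarrow c_{d-1}w$
4. for $i=d-2,\dots,0$: $\ u\leftarrow NM^{-1}u+c_iw$
5. return $u$

Steps 1 and 2 are performed once. The coefficients are positive, and the number of products is the same as for a Neumann series of equal degree. With $\eta=1/C$, the Euclidean GMRES residual after $\lfloor(1+\eta)k\rfloor$ steps is at most twice the residual after $k$ steps with the exact preconditioner $M-\psi N$, for every $k$.

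## 6. Examples

**Example 1 (clustering is not necessary).** Let $z_0=0$, and let $K$ be a proper closed arc of the unit circle that contains all the $(d+1)$th roots of unity. For $q\in\Pi_d$, the value $q(0)$ is the mean of $q$ over these roots. Hence $\kappa_d(K,0)=1$. No preconditioner using $d$ products can map $K$ into a disc about $1$ of radius less than $1$. Theorem 4.1 nevertheless gives a speedup of at least $d/40$.

**Example 2 (the truncated GMMS preconditioner).** Let $K=[-\alpha,\alpha]$ and $z_0=1$, as for the power splitting on an undirected graph. Let $d=m+s+1$ and suppose that $(1-\alpha)d\le1/4$. The polynomial (2.1) vanishes at $1$ and equals $1$ at $0$. Also
$$0<p_{\rm GMMS}(\alpha)\le(1-\alpha)\Big(\sum_{i=0}^s\psi^i\Big)\big(1+(1-\psi)m\big)\le(1-\alpha)d.$$
Therefore $p_{\rm GMMS}(K)\supset[(1-\alpha)d,1]$. Since $g_{[a,a']}(0)=2\operatorname{artanh}\sqrt{a/a'}$, the speedup is at most
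$$\frac{\operatorname{artanh}\sqrt{(1-\alpha)d}}{\operatorname{artanh}\sqrt{(1-\alpha)/(1+\alpha)}}\le2\sqrt d.$$
In this regime, no choice of $m$, $s$ and $\psi\in(0,1)$ gives a speedup linear in $d$.

**Example 3 (plain truncation fails).** Let $K=\overline{\mathbb D}$, $z_0=1$, and let $E$ be the left half of the unit circle. Fix $T>0$ and put $\psi=e^{-T/d}$. The exact preconditioner gives $\varphi(z)=(1-z)/(1-\psi z)$, with $|\varphi-1|\le T/d$ on $E$. Its rate is at least $\log(d/T)$.

The plain Neumann series gives $(1-e^{-T}z^d)\varphi(z)$. For large $d$, the image of $E$ under this polynomial is connected, has diameter at least $e^{-T}$, and lies in $|w|\le3$. By Lemma 2.1, its rate is at most $T+\log12$. Thus Theorem 3.7(b) fails for the plain Neumann series with any fixed $T$, once $d$ is large.

## 7. Conclusion

On every connected spectral set, polynomial preconditioning attains the largest conceivable gain in convergence rate up to an absolute constant. Where the degree is too small for the polynomial to act as a solver, an inner-outer preconditioner with one shift and a tapered Faber series achieves this gain. For matrices having the continuum as a $C$-spectral set, the tapered solver also reproduces the GMRES convergence curve of exact inner solves, in the sense of Theorem 3.7.

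The construction requires the conformal map of an enclosing set. The constants have not been optimized and are too large to serve as practical recommendations. We have not analyzed rounding errors or carried out numerical experiments. The best constant in Theorem 4.1 remains open, as does the question whether $c(K)$ in Theorem 4.3 can be bounded below in terms of the number of components alone.

## References

[1] Z. Tian, X. Li, Z. Liu, A general multi-step matrix splitting iteration method for computing PageRank, Filomat 35 (2021).

[2] D.F. Gleich, A.P. Gray, C. Greif, T. Lau, An inner-outer iteration for computing PageRank, SIAM J. Sci. Comput. 32 (2010) 349–371.

[3] Z. Tian, Y. Liu, Y. Zhang, Z. Liu, M. Tian, The general inner-outer iteration method based on regular splittings for the PageRank problem, Appl. Math. Comput. 356 (2019) 479–501.

[4] O.G. Johnson, C.A. Micchelli, G. Paul, Polynomial preconditioners for conjugate gradient calculations, SIAM J. Numer. Anal. 20 (1983) 362–376.

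[5] R. Freund, On polynomial preconditioning and asymptotic convergence factors for indefinite Hermitian matrices, Linear Algebra Appl. 154–156 (1991) 259–288.

[6] B. Fischer, F. Peherstorfer, Chebyshev approximation via polynomial mappings and the convergence behaviour of Krylov subspace methods, Electron. Trans. Numer. Anal. 12 (2001) 205–215.

[7] X. Ye, Y. Xi, Y. Saad, Preconditioning via GMRES in polynomial space, preprint, University of Minnesota, 2020.

[8] J.A. Loe, R.B. Morgan, Toward efficient and stable polynomial preconditioning for GMRES, arXiv:1911.07065.

[9] M. Eiermann, On semiiterative methods generated by Faber polynomials, Numer. Math. 56 (1989) 139–156.

[10] C. Chen, E.N.W. Epperly, M.W. Mahoney, R.A. Meyer, J. Urschel, A new angle on matrix-vector complexity, arXiv:2611.31955.

[11] V. Simoncini, D.B. Szyld, Theory of inexact Krylov subspace methods and applications to scientific computing, SIAM J. Sci. Comput. 25 (2003) 454–477.

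[12] J.A. Sifuentes, M. Embree, R.B. Morgan, GMRES convergence for perturbed coefficient matrices, with application to approximate deflation preconditioning, SIAM J. Matrix Anal. Appl. 34 (2013) 1066–1088.

[13] J. Blechta, Stability of linear GMRES convergence with respect to compact perturbations, arXiv:2005.12960.

[14] S. Güttel, L. Nyman, An Elman-type bound for flexible GMRES, arXiv:2612.06045.

[15] V.V. Andrievskii, V.I. Belyi, V.K. Dzjadyk, Conformal Invariants in Constructive Theory of Functions of Complex Variable, World Federation Publishers, 1995.

[16] V.V. Andrievskii, S. Ruscheweyh, Maximal polynomial subordination to univalent functions in the unit disk, Constr. Approx. 10 (1994) 131–144.

[17] P.L. Duren, Univalent Functions, Springer, 1983.

[18] I.E. Pritsker, R.S. Varga, The Szegő curve, zero distribution and weighted approximation, Trans. Amer. Math. Soc. 349 (1997) 4085–4105.

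[19] T. Ransford, Potential Theory in the Complex Plane, Cambridge University Press, 1995.

[20] T.A. Driscoll, K.-C. Toh, L.N. Trefethen, From potential theory to matrix iterations in six steps, SIAM Rev. 40 (1998) 547–578.

[21] M. Crouzeix, C. Palencia, The numerical range is a $(1+\sqrt2)$-spectral set, SIAM J. Matrix Anal. Appl. 38 (2017) 649–655.

[22] L.V. Ahlfors, Lectures on Quasiconformal Mappings, 2nd ed., American Mathematical Society, 2006.
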